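# Rational Recurrences Have Finite-State Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network is *rational* if weighted finite-state automata (WFSAs) compute its hidden state. Peng et al. (2018) proved rationality for several architectures whose gates ignore the previous state, and hypothesized that it fails for Elman networks, GRUs and LSTMs. Later work examined this hypothesis with step functions in place of sigmoid and tanh. We keep the true activations and give a necessary and sufficient condition, valid for all real weights, widths, depths and finite alphabets. A bounded gated recurrence is rational over the reals exactly when a deterministic finite automaton can supply its gate values without changing the hidden state. In particular, a tanh Elman network is rational exactly when it reaches finitely many states. For bounded Elman networks we extend this to every transcendental analytic activation. We also settle the max-plus and log semirings. All results are unconditional.

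## 1 Introduction

Many recurrent neural networks (RNNs) update their state by multiplying it by one gate and adding another. Peng et al. (2018) showed that when the gates depend only on the last few input symbols, each state coordinate is the score of a WFSA. They called such recurrences rational. Their examples include the QRNN (Bradbury et al., 2017), the RCNN (Lei et al., 2016) and the ISAN (Foerster et al., 2017). They hypothesized that Elman networks (Elman, 1990), GRUs (Cho et al., 2014) and LSTMs (Hochreiter and Schmidhuber, 1997), whose gates read the previous state, are not rational.

The closest subsequent result is due to Merrill et al. (2020). It concerns *saturated* networks, in which the activations become step functions. Saturated Elman networks and GRUs are always rational, and some saturated LSTM is not. That work leaves the unsaturated networks open. Moreover, one non-rational network does not tell us which other settings of the weights are rational.

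We prove a converse to the constructions of Peng et al.: **a bounded sigmoid or tanh recurrence is rational if and only if its gates can be replaced by finite-state ones** (§3). The proof shows that, once the input strings are split into finitely many regular languages, gates and WFSA scores satisfy only trivial bilinear identities.

The theorem applies to single units in any layer of a deep network, and it has a version in which only one output is assumed rational. It also covers the state-dependent SRU and RCNN, which Peng et al. left undecided (§4). We then consider other activations and other semirings (§5). Longer proofs are in the appendices.

## 2 Background: Weighted and Deterministic Automata

Throughout, $\Sigma$ is a finite nonempty alphabet, $\varepsilon$ is the empty string, and arithmetic is exact.

**Definition 1 (rationality).** An $n$-state **WFSA** over a semiring consists of a row vector $\lambda$, an $n\times n$ matrix $M_a$ for each $a\in\Sigma$, and a column vector $\rho$. Its Forward vector is given by $z(\varepsilon)=\lambda$ and $z(xa)=z(x)M_a$. The score of $x$ is $z(x)\rho$. A function on $\Sigma^*$ is a **rational series** if it is the score of a WFSA. A vector-valued function is **rational** if all its coordinates are.

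We omit $\varepsilon$-transitions, which can be removed in the usual way. Until §5.2 the semiring is $(\mathbb R,+,\cdot)$.

Write $(T_wr)(x)=r(xw)$. Finitely many rational series are linear forms in a single Forward vector, that of the disjoint union of their WFSAs. So are all their shifts $T_wr$, which therefore span a finite-dimensional space of rational series.

**Definition 2 (finite-state control).** Given a deterministic finite automaton (DFA) with state set $Q$ and transition function $\delta$, let $q(x)$ be the state reached on $x$. The nonempty sets $L_q=\{x:q(x)=q\}$ are its **classes**. A function is **finite-state** if it is constant on each class of some DFA. A function $\mathbf c:\Sigma^*\to\mathbb R^d$ is a **switched affine recurrence** if, for some DFA, real matrices $\bar A_{q,a}$ and real vectors $\bar{\mathbf b}_{q,a}$,

$$\mathbf c(xa)=\bar A_{q(x),a}\,\mathbf c(x)+\bar{\mathbf b}_{q(x),a}.\tag{1}$$

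**Example 3.** Every switched affine recurrence is rational. Take a vector with $|Q|$ blocks of size $d+1$, holding $(1,\mathbf c(x))$ in block $q(x)$ and zeros elsewhere. By (1), each symbol updates it linearly.

The real-semiring constructions of Peng et al. are instances of (1). The DFA remembers the convolution window for QRNN, T-LSTM and T-GRU, and it has one state for their other models. Merrill et al. (2020, Theorem 4) use the same idea for counters controlled by a DFA.

## 3 Gated Recurrences

We begin with scalar examples (§3.1), and then state the general result (§3.2).

### 3.1 Three Motivating Examples

**Example 4.** Let $\Sigma=\{a\}$ and $c_0=0$, and consider

$$c_{t+1}=\tanh(1-c_t/\tanh 1),\tag{2a}$$

$$c_{t+1}=\tfrac12c_t+\tfrac12\tanh 1,\tag{2b}$$

$$c_{t+1}=\tfrac12c_t+\tfrac12\tanh(1+c_t).\tag{2c}$$

The Elman unit (2a) passes its state through a nonlinearity. It is nevertheless rational, because it alternates between $0$ and $\tanh1$. The GRU unit (2b) takes infinitely many values, and it is rational because its gates are constant. In the GRU unit (2c), both the state and the tanh term keep changing, and we will see that it is not rational. Thus the criterion has to concern what the gates do on the states that are actually reached.

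### 3.2 Gates and Rationality

**Definition 5 (network).** Let $K\subset\mathbb R^m$ be a compact box. The **elementary** functions on $K$ are generated from real constants and coordinates by sums, products, $\exp$, reciprocals of functions with no zero on $K$, and square roots of functions positive on $K$. A **network** consists of a point $s(\varepsilon)\in K$ and maps $F_a:K\to K$, for $a\in\Sigma$, with elementary coordinates. Its state is given by $s(xa)=F_a(s(x))$.

For a function $g$ on $K$ we abbreviate $g(s(x))$ to $g(x)$. The terms "rational" and "finite-state" refer to this function of $x$. We put $T_wg=g\circ F_w$, where $F_w$ applies the updates for $w$ in order, so that again $(T_wg)(x)=g(xw)$.

**Definition 6 (gated recurrence).** A **gate** is a quotient

$$\frac{\sum_i\alpha_ie^{g_i}}{\sum_j\alpha'_je^{g'_j}}$$

of finite sums with real coefficients and elementary exponents, whose denominator has no zero on $K$. A vector $\mathbf c$ of $d$ elementary functions is a **gated recurrence** if

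$$\mathbf c(xa)=A_a(x)\,\mathbf c(x)+\mathbf b_a(x)\qquad(x\in\Sigma^*,\ a\in\Sigma),\tag{3}$$

where all entries of $A_a$ and $\mathbf b_a$ are gates.

Gates form a ring that is closed under each $T_w$. It contains the constants, and the sigmoid $\sigma(g)$ and $\tanh g$ for every elementary $g$. A gate may read the whole network state, including $\mathbf c$ and other units that are not rational.

Our main result is the following.

**Theorem 7.** *For a gated recurrence (3), the following are equivalent.*

1. *$\mathbf c$ is rational.*
2. *There is a DFA such that, whenever $q(x)=q(y)$,*
$$\mathbf c(xa)=A_a(y)\,\mathbf c(x)+\mathbf b_a(y)\qquad\text{for all }a\in\Sigma.\tag{4}$$
3. *$\mathbf c$ is a switched affine recurrence.*

Condition 2 says that the gates need only be evaluated on one string from each class and stored in a table. The table holds actual gate values, so it keeps any diagonal or triangular shape that $A_a$ has.

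Theorem 7 follows from a statement about arbitrary identities between gates and rational series.

**Theorem 8 (gate exchange).** *Fix a network and a finite-dimensional space $\mathcal R$ of rational series. There is a DFA such that, for every class $L$, all $r_1,\dots,r_k\in\mathcal R$ and all gates $\gamma_1,\dots,\gamma_k$,*

$$\sum_i r_i(x)\gamma_i(x)=0\ \ \text{for all }x\in L\quad\Longrightarrow\quad\sum_i r_i(x)\gamma_i(y)=0\ \ \text{for all }x,y\in L.$$

The proof is in Appendix A, and runs as follows. The DFA's states are the irreducible components of the analytic closure of the reachable set. Clearing denominators on a component gives an identity $\sum r_ie^{g_i}=0$. Appending suffixes produces further identities, whose coefficients all lie in one finite-dimensional space. Theorems of Ax and of Evertse and Zannier then leave only finitely many possibilities for the differences of the exponents, up to additive constants. These constants cannot accumulate around a loop, because the state is bounded. It follows that terms can cancel only when their exponents differ by a constant.

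*Proof of Theorem 7.* Assume 1. Let $\mathcal R$ be spanned by the constant $1$, the $c_i$ and the $T_ac_i$. Each row of (3) is an identity of the form in Theorem 8, whose conclusion is (4). Fixing one $y$ in each class shows that 2 implies 3. By Example 3, condition 3 implies 1. ∎

## 4 Consequences for Existing Neural Models

We first treat units with a forget gate (§4.1), then quantities that are themselves gates (§4.2), and finally outputs that mix several units (§4.3).

### 4.1 GRUs, LSTMs and Related Architectures

Let $\mathbf v$ be the input to a layer. Let $\mathbf f,\mathbf r,\mathbf i,\mathbf o$ be sigmoids of affine functions of $(\mathbf h,\mathbf v)$. The standard updates are

$$\begin{aligned}
\text{Elman:}\quad&\mathbf h'=\tanh(U\mathbf h+W\mathbf v+\mathbf b),\\
\text{GRU:}\quad&\mathbf h'=\mathbf f\odot\mathbf h+(1-\mathbf f)\odot\tanh(U(\mathbf r\odot\mathbf h)+W\mathbf v+\mathbf b),\\
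\text{LSTM:}\quad&\mathbf c'=\mathbf f\odot\mathbf c+\mathbf i\odot\tanh(U\mathbf h+W\mathbf v+\mathbf b),\qquad\mathbf h'=\mathbf o\odot\tanh\mathbf c'.
\end{aligned}$$

Every stack of these layers is a network, whatever its weights. To see this, let $R\ge1$ bound the initial state. The box $[-R,R]^d$ is invariant for each $\mathbf h$. On these boxes the LSTM forget gates are at most some $\bar f<1$. Hence $[-C,C]^d$ is invariant for $\mathbf c$, where $C=\max(R,1/(1-\bar f))$.

Each Elman unit, GRU unit and LSTM cell in the stack is then a one-dimensional gated recurrence

$$c(xa)=f_a(x)c(x)+u_a(x).\tag{5}$$

So is each unit of the single-layer SRU of Lei et al. (2018), whose forget gate reads the state. Its update is a convex combination of the state and a vector determined by $a$, so a large box is invariant.

**Corollary 9.** *A unit (5) is rational if and only if there is a DFA such that, on each class, either*

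* *all the gates $f_a,u_a$ are constant, or*
* *$c$ and all its next values $T_ac$ are constant.*

*Proof.* Either alternative gives an update of the form (1) on the class. Conversely, take the DFA of Theorem 7. If $c$ takes two different values on a class, the corresponding two instances of (4) determine $f_a(y)$ and $u_a(y)$ independently of $y$. If $c$ is constant on the class, then (4) with $y$ fixed shows that $T_ac$ is constant too. ∎

This gives a simple test. Suppose that, on some infinite set of strings, both $c$ and one of the gates $f_a,u_a$ are injective. Any DFA puts two of these strings in one class, so the unit is not rational. The test applies to (2c), where the state and the tanh term increase strictly.

It also applies to stacks of rational layers. Feed $h_t=\tanh c_t$ from (2b) into a second layer

$$\tilde c_t=\sigma(h_t)\tilde c_{t-1}+(1-\sigma(h_t))h_t,\qquad\tilde c_0=0.$$

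By induction $\tilde c_{t-1}<\tilde c_t<h_t$ for $t\ge1$, and the forget gate increases strictly. So $\tilde c$ is not rational.

### 4.2 Elman Networks and LSTM Outputs

**Corollary 10.** *A gate is rational if and only if it is finite-state. In particular:*

1. *A tanh Elman network is rational if and only if it reaches finitely many hidden states.*
2. *An affine or polynomial function of the output $\mathbf h$ of an Elman or LSTM layer, at any depth, is rational if and only if it is finite-state.*

*Proof.* Finite-state functions are rational. If a gate $\gamma$ equals a rational series $r$, apply Theorem 8 to $r\cdot1-1\cdot\gamma=0$. It gives $\gamma(x)=\gamma(y)$ within each class.

For a function $g$ as in part 2, each $T_ag$ is a gate. If $g$ is rational, each $T_ag$ is therefore finite-state. A DFA that runs their automata together, and remembers the previous state and the last symbol, determines $g$. Part 1 follows by taking $g$ to be each coordinate. Its converse holds because finitely many reachable hidden states themselves form a DFA. ∎

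If a single layer has $\|U\|_2<1$, the states after two strings with the same last $k$ symbols are $O(\|U\|_2^k)$ apart. With finitely many states they must coincide for large $k$. So such a layer is rational exactly when its state depends on a window of bounded length.

Part 2 is sharp, since every finite-state function occurs. Given a DFA, choose numbers $n_q$ and $m_a$ with all sums $n_q+m_a$ distinct and $n_{q(\varepsilon)}=0$. Distinct real translates of tanh have distinct poles, so they are linearly independent. We can therefore choose biases $b_j$ that make the vectors $\mathbf h_{q,a}=(\tanh(n_q+m_a+b_j))_j$ linearly independent. Choose a linear form $\ell$ with $\ell(\mathbf h_{q,a})=n_{\delta(q,a)}$. Started at $0$, the Elman network $h'_j=\tanh(\ell(\mathbf h)+m_a+b_j)$ satisfies $\mathbf h(xa)=\mathbf h_{q(x),a}$, and any function of $q(x)$ is affine in $\mathbf h(x)$.

Thus the functions computed both by a WFSA and by an affine output of a tanh Elman network are exactly the finite-state functions.

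### 4.3 Beyond Single Units

Theorem 7 does not require an elementwise update. For example, the bigram RCNN with a state-dependent sigmoid gate $\mathbf f$ has

$$\mathbf c_1'=\mathbf f\odot\mathbf c_1+(1-\mathbf f)\odot\mathbf w_{1,a},\qquad
\mathbf c_2'=\mathbf f\odot\mathbf c_2+(1-\mathbf f)\odot\mathbf c_1\odot\mathbf w_{2,a}.$$

For large $R$ it preserves $[-R,R]^d\times[-R^2,R^2]^d$. It is thus a gated recurrence with triangular $A_a$, and it is rational exactly when (4) holds for some DFA.

A linear output of a GRU might be rational even though its units are not. The next result, proved in Appendix B, shows that finite-state control still suffices, with no increase in dimension.

**Proposition 11.** *Let $\mathbf c$ be a $d$-dimensional gated recurrence, and suppose an affine function $r$ of $\mathbf c$ is rational. Then there is a $d$-dimensional switched affine recurrence $\tilde{\mathbf c}$ such that $r$ is an affine function of $\tilde{\mathbf c}$ on each class of its DFA.*

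**Discussion.** Two restrictions in Definition 5 are needed for Theorem 8. If the unbounded counter $|x|$ were allowed, $e^{|x|}$ would be a rational gate with infinitely many values. If logarithms were allowed, so would $e^{\log(1+c)}$, with $c$ from (2b). In particular, we make no claim about LSTM variants with unbounded cells, such as those without a forget gate.

The criteria concern exact computation. The proof does not bound the size of the DFA or give an algorithm that decides rationality from the weights. Table 1 collects the results of this section.

| | Quantity | Rational if and only if |
|---|---|---|
| §4.1 | GRU unit, LSTM cell, SRU unit | on each class of some DFA, either the gates are constant or the current and next values are |
| §4.2 | Elman state | finitely many states are reached |
| §4.2 | Polynomial in Elman or LSTM outputs | it is finite-state |
| §4.3 | RCNN or any other gated recurrence | a DFA can supply the gate values |

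*Table 1: Criteria for rationality over the real semiring.*

## 5 Extending the Characterization

We now vary the activation (§5.1) and the semiring (§5.2).

### 5.1 Other Activations

Theorem 8 relies on the exponential function. For Elman networks, a different argument handles many more activations. Call $\varphi:\mathbb R\to\mathbb R$ *transcendental* if no nonzero polynomial $P$ satisfies $P(t,\varphi(t))\equiv0$. Analytic examples include softplus, SiLU, GELU, sine and arctangent.

**Theorem 12.** *Let $\varphi$ be real-analytic and transcendental. If $g$ is a bounded rational series and $\varphi\circ g$ is rational, then $g$ takes finitely many values. Consequently, an Elman network with activation $\varphi$ and bounded hidden state is rational if and only if it reaches finitely many states.*

The proof is in Appendix C. The conclusion fails for ReLU, as $h'=\operatorname{ReLU}(h/2+1)$ shows. It also fails for every polynomial $\varphi$ of degree $k\ge1$. In that case $t$ is a linear combination of $\varphi(t),\dots,\varphi(t+k)$, so $k+1$ units can carry out $t'=t/2+1$. Each unit is then eventually a polynomial in $2^{-|x|}$, and hence rational.

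### 5.2 Other Semirings

Peng et al. also use the max-plus semiring. Its smooth counterpart is the log semiring, in which $a\oplus b=\log(e^a+e^b)$ and $a\otimes b=a+b$.

**Proposition 13.** *Over the max-plus semiring, and also over the log semiring, an elementary function of a network's state is rational if and only if it is finite-state.*

Their definition allows any semiring whose operations take constant time and space, without fixing a machine model. We consider the following class. A semiring on a subset of $\mathbb R\cup\{\pm\infty\}$ is **algebraic** if there is a finitely generated field $k\subset\mathbb R$ such that every finite result of $\oplus$ or $\otimes$ is algebraic over the field generated by $k$ and the finite operands. This includes all semirings whose operations are fixed programs of arithmetic operations, roots and comparisons. For this class we obtain an almost-everywhere statement rather than a characterization.

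**Proposition 14.** *Fix a single-layer Elman, GRU or LSTM architecture of any width, with zero initial state. For Lebesgue-almost every parameter vector, the network is not rational over any algebraic semiring.*

The proofs are in Appendices D and E.

## 6 Related Work

**Recurrent networks and automata.** Peng et al. (2018) give sufficient conditions for rationality, and Merrill et al. (2020) classify saturated architectures. Our results show that saturation changes the answer: saturated Elman networks and GRUs are always rational, while unsaturated ones almost never are. Rabusseau et al. (2019) identify WFSAs with linear second-order RNNs. Svete and Cotterell (2023) and Svete et al. (2024) simulate probabilistic automata with Heaviside and ReLU networks. Merrill et al. (2026) separate ReLU RNNs from linear RNNs as language recognizers, under complexity assumptions. A recent preprint (arXiv:2612.21913) relates the ranks of Hankel matrices of sigmoid iterates to algebraic independence and Schanuel's conjecture. We use only Ax's proved version of that conjecture for functions.

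**Rational series and transcendence.** Bell and Smertnig (2021) combine irreducible components of a linear closure of the reachable set with unit equations, in order to study deterministic and unambiguous WFSAs. Lemma 15 adapts their component construction to analytic maps. The maximization in Lemma 17 is the predimension argument from the theory of exponential fields (Zilber, 2005; Kirby, 2010). The reduction to matrix semigroups in Appendix C is classical (see Berstel and Reutenauer, 1988).

## 7 Conclusion

Peng et al. obtained rational recurrences by letting a window of input symbols determine the gates. We showed that, for bounded sigmoid and tanh networks, replacing the window by a DFA accounts for every gated recurrence that is rational over the reals. This turns their hypothesis about Elman networks, GRUs and LSTMs into an exact criterion that applies to every setting of the weights.

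## A Proof of Theorem 8

### A.1 Cited Results

A vanishing sum is **minimal** if no nonempty proper subsum vanishes. For an open ball $B$ of positive dimension, let $\mathcal M(B)$ be the fraction field of the ring of complex-valued real-analytic functions on $B$. We use four published theorems.

**(F)** The ring of germs of real-analytic functions along a compact box is Noetherian (Frisch, 1967).

**(Ł)** A compact semianalytic subset of $\mathbb R^m$ is a finite union of connected analytic submanifolds (Łojasiewicz, 1965; see Bierstone and Milman, 1988, §2).

**(Ax)** If $g_1,\dots,g_k$, with $k\ge1$, are analytic on $B$ and $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(g_1,\dots,g_k,e^{g_1},\dots,e^{g_k})$ has transcendence degree at least $k+1$ over $\mathbb C$ (Ax, 1971).

**(EZ)** Let $\mathbb C^*\subseteq\Gamma\subseteq\mathcal M(B)^*$ be a group such that $\Gamma/\mathbb C^*$ has finite rank, and fix $\ell$. As $u_1+\dots+u_\ell=0$ ranges over the minimal vanishing sums with terms in $\Gamma$, the quotients $u_i/u_j$ lie in finitely many cosets of $\mathbb C^*$. This is the theorem of Evertse and Zannier (2008) after division by $-u_\ell$. The cases $\ell=2$ and rank $0$ are trivial.

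### A.2 Constructing the DFA

First we make the rational series part of the network. All members of $\mathcal R$ are linear forms in one Forward vector $z\in\mathbb R^n$. Multiply its transition matrices by a number $\theta>0$ so small that they do not increase the maximum norm. The new Forward vector has an invariant box, so we can append it to the network state.

This replaces each $r(x)$ by $\theta^{|x|}r(x)$, which changes neither side of the implication in Theorem 8. We may therefore assume that $z$ is part of the state, that each $F_a$ updates it linearly, and that the $r_i$ are linear forms in $z$.

Let $\mathcal O$ be the ring of functions on $K$ that extend analytically to a neighborhood of $K$. It contains the elementary functions, each $T_a$ is a ring endomorphism of it, and it is Noetherian by (F). For $L\subseteq\Sigma^*$, put

$$I(L)=\{\chi\in\mathcal O:\chi(x)=0\text{ for all }x\in L\}.$$

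**Lemma 15.** *Every network has a DFA such that $I(L)$ is prime for each class $L$. An elementary function that takes finitely many values on such a class is constant on it.*

*Proof.* The ideal $I=I(\Sigma^*)$ is proper, so it has a finite nonempty set $Q$ of minimal primes. These will be the states.

Since $T_aI\subseteq I$, for each $\mathfrak p\in Q$ the ideal $T_a^{-1}\mathfrak p$ is a prime containing $I$. Choose $\delta(\mathfrak p,a)\in Q$ contained in it. As the initial state, choose a member of $Q$ contained in the prime $I(\{\varepsilon\})$.

By induction, $q(x)\subseteq I(\{x\})$. Indeed, if $\chi\in q(xa)$ then $T_a\chi\in q(x)$, so $\chi(xa)=0$. Hence $\mathfrak p\subseteq I(L_{\mathfrak p})$ for every $\mathfrak p\in Q$.

Conversely, $\bigcap_{\mathfrak p'\in Q}I(L_{\mathfrak p'})=I\subseteq\mathfrak p$. As $\mathfrak p$ is prime, it contains some $I(L_{\mathfrak p'})$, and hence contains $\mathfrak p'$. Minimality gives $\mathfrak p'=\mathfrak p$, so $I(L_{\mathfrak p})=\mathfrak p$.

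Finally, if $g$ takes only the values $\kappa_1,\dots,\kappa_l$ on $L$, then $\prod_j(g-\kappa_j)\in I(L)$. One of the factors lies in $I(L)$. ∎

We show that this DFA satisfies Theorem 8. The next lemma lets us apply results about analytic functions to its classes.

**Lemma 16.** *For each class $L$ there are an open ball $B$ and an analytic map $\psi:B\to K$ such that $\chi\in\mathcal O$ vanishes on $L$ if and only if $\chi\circ\psi=0$.*

*Proof.* The ideal $I(L)$ is finitely generated, so its zero set $Z\subseteq K$ is compact and semianalytic. Since $s(L)\subseteq Z$, the functions vanishing on $Z$ are exactly those in $I(L)$.

By (Ł), $Z$ is a finite union of connected analytic manifolds $Z_j$. Their vanishing ideals intersect in the prime $I(L)$, so one of them equals $I(L)$. Let $\psi$ be a local parametrization of that $Z_j$, or a constant map if $Z_j$ is a point. By the identity theorem, $\chi\circ\psi=0$ exactly when $\chi$ vanishes on $Z_j$. ∎

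### A.3 Exponential Identities on a Class

A **relation on $L$** is an identity

$$r_1e^{g_1}+\dots+r_ke^{g_k}=0\quad\text{on }L,\qquad k\ge2,\tag{6}$$

where the $r_i$ are linear forms in $z$, the $g_i$ are elementary, and no nonempty proper subsum vanishes identically on $L$.

In the next two lemmas we fix $L$ and identify $\chi|_L$ with $\chi\circ\psi\in\mathcal M(B)$. By Lemma 16, this identification is well defined and injective, and it respects sums, products and exponentials. Let $\mathcal G$ be the image of the elementary functions.

**Lemma 17.** *There is a $\mathbb Q$-vector space $W$, with $\mathbb R\subseteq W\subseteq\mathcal G$ and $\dim_{\mathbb Q}W/\mathbb R<\infty$, such that $g_i-g_j\in W$ in every relation on $L$.*

*Proof.* For any $\mathbb Q$-space $W$ with $\mathbb R\subseteq W\subseteq\mathcal G$ and $W/\mathbb R$ finite-dimensional, let $\Lambda_W$ be the field generated over $\mathbb C$ by the state coordinates and all $e^g$ with $g\in W$. Put

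$$D(W)=\dim_{\mathbb Q}(W/\mathbb R)-\operatorname{trdeg}_{\mathbb C}\Lambda_W\in\mathbb Z.$$

If $W'$ is obtained by adjoining $h_1,\dots,h_l$ to $W$, then $\Lambda_{W'}$ is algebraic over $\Lambda_W(e^{h_1},\dots,e^{h_l})$. So $D$ is nondecreasing under inclusion.

We claim that $D(W)\le0$. Choose elementary expressions for a basis of $W/\mathbb R$. Let $W'$ be spanned by $W$ and the arguments of all exponentials in these expressions. By induction, every subexpression is algebraic over $\Lambda_{W'}$. So every element of $W'$ is algebraic over $\Lambda_{W'}$. Applying (Ax) to a basis of $W'/\mathbb R$ gives $D(W')\le0$, and this is trivial if the basis is empty. Hence $D(W)\le0$.

We can therefore choose $W$ maximizing $D$. If $h_1,\dots,h_l\in\mathcal G$ are $\mathbb Q$-linearly independent modulo $W$, then $e^{h_1},\dots,e^{h_l}$ are algebraically independent over $\Lambda_W$. Otherwise adjoining the $h_j$ would increase $D$.

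Now take a relation (6). The images of the $g_i$ in $\mathcal G/W$ generate a free abelian group. Let $h_1,\dots,h_l$ represent a basis of it. Each term of (6) is an element of $\Lambda_W$ times a Laurent monomial in the $e^{h_j}$. Two terms have the same monomial exactly when their exponents agree modulo $W$. By algebraic independence, the terms with any one monomial sum to zero. By minimality, only one monomial occurs. ∎

**Lemma 18.** *For each $k$ there is a finite set $\Delta_L$ of elementary functions such that, in every $k$-term relation on $L$, the difference $g_1-g_2$ agrees on $L$ with a member of $\Delta_L$ plus a constant.*

*Proof.* Multiply (6) by $e^{-g_1}$. By Lemma 17, all exponents now lie in $W$. Let $\Gamma$ be generated by $\mathbb C^*$, those coordinates $z_j$ that are not identically zero on $L$, and all $e^g$ with $g\in W$. Then $\Gamma/\mathbb C^*$ has finite rank, and $\Gamma$ does not depend on the relation.

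Expand each $r_i$ as $\sum_j\alpha_{ij}z_j$ and discard the zero terms. This gives a vanishing sum of at most $kn$ terms $\alpha_{ij}z_je^{g_i}\in\Gamma$, with at least one term for each $i$. Partition it into minimal vanishing subsums. Call $i$ and $i'$ *adjacent* if both contribute a term to the same subsum.

For adjacent indices, (EZ) places some $(z_j/z_{j'})e^{g_i-g_{i'}}$ in a finite set of cosets of $\mathbb C^*$ that depends only on $\Gamma$ and $kn$. There are finitely many pairs $j,j'$. So, modulo constants, $g_i-g_{i'}$ lies in a finite set $\Delta_0$ that does not depend on the relation.

The adjacency graph is connected, because a proper connected component would give a vanishing proper subsum of (6). Thus, modulo constants, $g_1-g_2$ is a sum of fewer than $k$ members of $\Delta_0$. ∎

**Lemma 19.** *In every relation on a class $L$, all differences $g_i-g_j$ are constant on $L$.*

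*Proof.* Fix the relation. By symmetry it suffices to treat $g=g_1-g_2$. Let $S\in\mathcal O$ be the product of the nonempty proper subsums of (6). Since $I(L)$ is prime, $S\notin I(L)$. Put $X=\{x\in L:S(x)\ne0\}$. We first show that $g(X)$ is finite.

For each DFA state $p$, let $\Delta_p$ be the set from Lemma 18 for $L_p$ and this $k$. Discard repetitions, so that no two members differ by a constant on $L_p$. Form a graph whose vertices are the pairs $(p,\beta)$ with $\beta\in\Delta_p$. Draw an edge from $(p,\beta)$ to $(\delta(p,a),\beta')$, with label $a$ and weight $\omega$, whenever

$$\beta'(ua)=\beta(u)+\omega\qquad\text{for all }u\in L_p.$$

The endpoints and the label determine $\omega$, so the graph is finite.

A closed walk at $(p,\beta)$ with label $v$ and total weight $\omega$ gives $\beta(uv^j)=\beta(u)+j\omega$ for all $u\in L_p$ and $j\ge0$. As $\beta$ is bounded on $K$, we have $\omega=0$. Deleting cycles therefore preserves the weight of a walk, so walks have only finitely many possible weights.

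Let $x=a_1\cdots a_t\in X$. For $0\le j\le t$, put $p_j=q(a_1\cdots a_j)$ and $w_j=a_{j+1}\cdots a_t$. Since $L_{p_j}w_j\subseteq L$,

$$\sum_i(T_{w_j}r_i)\,e^{T_{w_j}g_i}=0\quad\text{on }L_{p_j}.$$

The coefficients are again linear forms in $z$, and the exponents are elementary. No nonempty proper subsum vanishes at $a_1\cdots a_j$, because $S(x)\ne0$. So this is a $k$-term relation on $L_{p_j}$, and

$$T_{w_j}g=\beta_j+\kappa_j\quad\text{on }L_{p_j}$$

for unique $\beta_j\in\Delta_{p_j}$ and $\kappa_j\in\mathbb R$. The last constant $\kappa_t$ does not depend on $x$, since $w_t=\varepsilon$ and $L_{p_t}=L$.

For $j<t$ and $u\in L_{p_j}$, evaluating $g(uw_j)$ in two ways gives

$$\beta_{j+1}(ua_{j+1})=\beta_j(u)+\kappa_j-\kappa_{j+1}.$$

The vertices $(p_j,\beta_j)$ thus form a walk of weight $\kappa_0-\kappa_t$. So $\kappa_0$ has finitely many possible values, and so does $g(x)=\beta_0(\varepsilon)+\kappa_0$.

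The function $S\prod_{\kappa\in g(X)}(g-\kappa)$ vanishes on $L$. Since $I(L)$ is prime and does not contain $S$, it contains some $g-\kappa$. ∎

### A.4 Exchanging the Gates

Suppose that $\sum_ir_i\gamma_i=0$ on a class $L$. Let $H$ be the product of the denominators of the $\gamma_i$. After merging exponentials whose exponents differ by a constant on $L$, we can write

$$H\gamma_i=\sum_j\alpha_{ij}e^{g_j}\quad\text{on }L,$$

where no two of the $g_j$ differ by a constant on $L$. Put $\tilde r_j=\sum_i\alpha_{ij}r_i$. Then $\sum_j\tilde r_je^{g_j}=0$ on $L$.

If some $\tilde r_j$ did not vanish identically on $L$, a minimal vanishing subsum of the nonzero terms would be a relation contradicting Lemma 19. So every $\tilde r_j$ vanishes on $L$. For $x,y\in L$ we conclude that

$$H(y)\sum_ir_i(x)\gamma_i(y)=\sum_j\tilde r_j(x)e^{g_j(y)}=0.$$

Since $H(y)\ne0$, Theorem 8 follows. ∎

## B Proof of Proposition 11

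Apply Theorem 8 to the space $\mathcal R$ spanned by $1$ and all $T_wr$. By iterating (3), every member of $\mathcal R$ is a linear combination of $1,c_1,\dots,c_d$ with gates as coefficients.

Fix a class $L$ and take $r_0,\dots,r_{d+1}\in\mathcal R$. The restrictions of gates to $L$ form a nonzero commutative ring. Over such a ring, any $d+2$ vectors of length $d+1$ are linearly dependent. Hence $\sum_i\gamma_ir_i=0$ on $L$ for some gates $\gamma_i$ that are not all identically zero on $L$. Choose $y\in L$ at which one of them is nonzero. Theorem 8 gives the real linear dependence $\sum_i\gamma_i(y)r_i=0$ on $L$. So $\mathcal R|_L$ has dimension at most $d+1$.

For each state $q$, choose $e_{q,1},\dots,e_{q,d}\in\mathcal R$ that, together with $1$, span $\mathcal R|_{L_q}$. Set $\tilde c_j(x)=e_{q(x),j}(x)$. On $L_q$, every member of $\mathcal R$ is affine in $\tilde{\mathbf c}$. This applies to $r$. It also applies to $T_ae_{\delta(q,a),j}$, whose value at $x\in L_q$ is $\tilde c_j(xa)$. Thus $\tilde{\mathbf c}$ satisfies (1). ∎

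## C Proof of Theorem 12

Suppose that $g$ takes infinitely many values. We show that $\varphi$ is not transcendental.

**Reduction to one loop.** Take a WFSA for $g$ with the fewest states, and write $M_w$ for the product of its matrices along $w$. The vectors $\lambda M_u$ span the row space, and the vectors $M_w\rho$ span the column space.

If every sequence $n\mapsto g(uv^nw)$ took finitely many values, each $M_v$ would therefore have finitely many powers. A finitely generated semigroup of real matrices in which each element has finitely many powers is finite (McNaughton and Zalcstein, 1975). Then $g$ would take finitely many values.

So some $a_n=g(uv^nw)$ takes infinitely many values. Both $a_n$ and $b_n=\varphi(a_n)$ are bounded linear recurrence sequences. For large $n$, each has a unique expression $\sum_\mu P_\mu(n)\mu^n$, with distinct *roots* $\mu\in\mathbb C^*$ and nonzero polynomials $P_\mu$. We use the standard fact that if such an expression is $O(\tau^n)$, then all its roots have $|\mu|\le\tau$, and $P_\mu$ is constant when $|\mu|=\tau$.

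Let $G$ be the multiplicative group generated by the roots of both sequences. Pass to a residue class, modulo the order of the torsion subgroup of $G$, on which $a_n$ still takes infinitely many values. We may then assume that $G$ is free abelian.

**Case 1: $a_n$ has a root $\mu\ne1$ with $|\mu|=1$.** Let $\zeta=(\zeta_1,\dots,\zeta_k)$ be a basis for the elements of $G$ of modulus one. Then

$$a_n=A(\zeta^n)+o(1),\qquad b_n=B(\zeta^n)+o(1)$$

for Laurent polynomials $A$ and $B$, with $A$ nonconstant. By Kronecker's theorem, every point of the unit torus is a limit point of $(\zeta^n)$. So $A$ is real on the torus, and $B=\varphi\circ A$ there.

Fix all but one coordinate so that $A$ remains nonconstant. Two Laurent polynomials in one variable satisfy a nonzero polynomial relation $P(A,B)=0$. Hence $P(t,\varphi(t))$ vanishes on an interval, and by analyticity on $\mathbb R$.

**Case 2: there is no such root.** Then $a_n=\alpha+\eta_n$ for large $n$, where $\alpha$ is real and $\eta$ is a nonzero exponential polynomial whose roots have modulus less than one. Expand $\varphi(\alpha+t)=\sum_{k\ge0}\varphi_kt^k$. Regard exponential polynomials as elements of the group ring $\mathbb C[n][G]$, and write $[\mu]$ for the coefficient of $\mu$.

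Fix $\mu\in G$. For all sufficiently large $N$,

$$b_n-\sum_{k\le N}\varphi_k\eta_n^k=O(|\eta_n|^{N+1})=O\big((|\mu|/2)^n\big),$$

so $\mu$ is not a root of the left side. Therefore

$$[\mu]b=\sum_k\varphi_k\,[\mu]\eta^k,\tag{7}$$

where only finitely many terms are nonzero.

Choose a homomorphism $\nu:G\to\mathbb Z$ that takes distinct positive values on the roots of $\eta$. To see that one exists, note that the real homomorphisms positive on these roots form an open cone containing $-\log|\cdot|$. Removing finitely many hyperplanes leaves a nonempty open cone, which contains an integer point. Also choose $n_0$ at which none of the coefficient polynomials of $\eta$ vanishes.

The ring homomorphism given by $n\mapsto n_0$ and $\mu\mapsto t^{\nu(\mu)}$ sends $\eta$ to a nonzero polynomial $E$ with $E(0)=0$. It sends $b$ to a Laurent polynomial $H$. For each integer $j$, evaluate (7) at $n_0$ and sum over all $\mu$ with $\nu(\mu)=j$. Only $k\le j$ and finitely many $\mu$ contribute. We obtain

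$$H=\sum_k\varphi_kE^k$$

as formal series, and hence as holomorphic functions near $0$. Take a nonzero polynomial $P$ with $P(\alpha+E,H)=0$. Since $E$ is an open map, $P(t,\varphi(t))$ vanishes near $\alpha$, and so on $\mathbb R$.

Both cases contradict transcendence, which proves the first assertion.

**Elman networks.** If the state is bounded and rational, then for each symbol $a$ and each unit $i$, the preactivation $g(x)$ used on reading $a$ after $x$ is bounded and rational. The series $\varphi(g(x))=h_i(xa)$ is also rational. So each preactivation takes finitely many values, and finitely many states are reached. Conversely, finitely many reachable states form a DFA. ∎

## D Proof of Proposition 13

A finite-state function is rational over both semirings: use its DFA, with the function values as final weights. For the converse, let $g$ be elementary.

If $g$ is rational over the log semiring, exponentiating all weights shows that the gate $e^g$ is rational over the reals. It is finite-state by Corollary 10, and so is $g$.

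Suppose instead that a max-plus WFSA computes $g$. Keep only the states and arcs that lie on accepting paths of finite weight. Since $g$ is bounded above, no cycle has positive weight. An optimal path decomposes into a simple path and simple cycles, and there are finitely many of each kind. Since $g$ is bounded below, the number of negative cycles in this decomposition is bounded independently of the input. Hence $g$ takes finitely many values on $\Sigma^*$. By Lemma 15 it is finite-state. ∎

## E Proof of Proposition 14

All finite scores of a WFSA over an algebraic semiring are algebraic over one finitely generated field. Fix $a\in\Sigma$, and let $c_t$ be the value of the first unit after $a^t$ (the first cell, for an LSTM). It suffices to show that $c_1,c_2,\dots$ are algebraically independent over $\mathbb Q$ for almost all parameters.

Each $c_t$ is analytic in the parameters. A nonzero analytic function has a null zero set, and there are countably many polynomials over $\mathbb Q$. So it suffices to show that the $c_t$ are algebraically independent as functions along one line segment in parameter space.

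Set all parameters to zero except two in the first unit's tanh term. Its bias is a variable $b\in(-1,1)$. Its self-weight is $1$ for the Elman network and $2$ for the GRU and LSTM. Then $c_0=0$ and

$$c_{t+1}=\kappa c_t+(1-\kappa)\tanh(y_t+b),$$

where $(\kappa,y_t)$ is $(0,c_t)$, $(\tfrac12,c_t)$ and $(\tfrac12,\tanh c_t)$ in the three cases. Recall that $e^{2y}=(1+\tanh y)/(1-\tanh y)$. We use induction on $T$, starting from the fact that $b$ is transcendental over $\mathbb C$.

**Elman and GRU.** Suppose $b,c_1,\dots,c_T$ are algebraically independent over $\mathbb C$. The $T+1$ functions $2(c_t+b)$, for $0\le t\le T$, are then linearly independent modulo constants. They and their exponentials lie in $\mathbb C(b,c_1,\dots,c_{T+1})$. By (Ax) this field has transcendence degree $T+2$, which completes the step.

**LSTM.** Suppose $b,c_1,y_1,\dots,c_T,y_T$ are algebraically independent. The $2T+1$ functions $2(y_t+b)$, for $0\le t\le T$, and $2c_t$, for $1\le t\le T$, are linearly independent modulo constants. They and their exponentials lie in the field obtained by adjoining $c_{T+1}$. By (Ax), that field has transcendence degree $2T+2$. Now add $2c_{T+1}$ to the list of exponents. A second application of (Ax) shows that adjoining $y_{T+1}$ raises the degree to $2T+3$, which completes the step. ∎
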